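# On the Separation Property and the Universality of Circuits of Noisy Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of liquid state machines derives the computational power of neural circuits from the hypothesis that different input spike trains drive them into different states. Maass and Markram left open whether circuits of spiking neurons satisfy this hypothesis. We prove it for every finite circuit of leaky integrate-and-fire neurons with independent white noise, bounded synaptic currents, no self-connections, and standard input synapses whose weight matrix has full column rank. The distribution of the present membrane potentials and exponentially decaying synaptic currents distinguishes any two input histories. If the recurrent currents are delayed and of finite duration, then so does the distribution of the spikes in a fixed short time window.

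We also remove the need to average over trials. Consider any such circuit with bounded degree and bounded parameters in which each input line has $N$ targets of its own. It approximates any given time invariant fading memory filter with continuous output in a single trial, with an error probability that is exponentially small in $N$. The readout is nonlinear, but it does not depend on the recurrent weights, and the circuit itself need not have fading memory. The constants in this result are not explicit.

## 1 Introduction

A cortical microcircuit is noisy and recurrent, and it was not designed for the particular computation that a readout neuron demands from it. The liquid state machine (LSM) [1,2] was proposed to explain how such a circuit can nevertheless support arbitrary real-time computations. The circuit only has to keep different input histories apart, and a readout turns its present state into the desired output.

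Maass and Markram [1] made this precise for spike trains, building on [3]. They showed that if every pair of input histories is separated by some member of a class of fading memory filters, then finitely many members and a static readout approximate any time invariant fading memory filter.

Three gaps lie between this theorem and the circuits that it is meant to explain. The separation property of spiking circuits is a hypothesis, supported by simulations and stated in section 4 of [1] as an open problem. The circuit is assumed to have fading memory, which is doubtful if its synapses are strong or plastic. Finally, noise is assumed to have been averaged out, although an organism has only one trial.

In this article we close these gaps for leaky integrate-and-fire neurons with independent white noise, bounded synaptic currents and no self-connections. Section 2 gives the precise model. The readout sees either a *snapshot* of the membrane potentials and synaptic currents, or a *raster* of the most recent spikes. For rasters we assume that recurrent currents are delayed and of finite duration. The length of the raster is fixed once and for all, however long the memory of the target filter may be. We prove two main results.

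1. Every circuit whose input weight vectors span the input space separates all pairs of input histories in distribution (Theorem 4.1). The hypothesis in [1] asks for one circuit per pair. In fact one circuit serves for all pairs, and there are no exceptional recurrent weights.
2. Every circuit that contains sufficiently many input neurons with small disjoint neighborhoods and bounded parameters approximates any given fading memory filter with continuous output in a single trial (Theorem 4.2). This covers large circuits of bounded degree and sparse random circuits. One readout works for all recurrent weights below a given bound, even if they keep changing.

The source of this power is the combination of noise with a firing threshold. We show in section 3 that the distribution of the potential of one noisy neuron determines its whole past input current, if this current is piecewise analytic. Inside a circuit the neuron also receives an unknown recurrent current. We show in section 4 how a readout can disregard that current. Suitable signed functions of the present potentials single out, on average, those neurons whose presynaptic partners have long been silent.

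Most earlier universality theorems let the network depend on the task. This applies to dynamic synapses [4], to echo state networks in discrete and continuous time [5,6,7], and to the feedforward spiking networks of [8]. Random non-spiking reservoirs of a special form are treated in [9].

Closer to our results are three articles. Ehlers, Nurdin and Soh [10] read out the state distribution of a stochastic reservoir, and prove that a class of such reservoirs is universal. Sugiura et al. [11] give an abstract criterion for the universality of one fixed reservoir, and show that it need not have fading memory. Ehlers et al. [12] prove universality for one linear quantum optical device with adjustable settings. None of these concerns spiking circuits or arbitrary recurrent weights. The observation that noise helps a population of integrate-and-fire neurons to encode its present input goes back to Knight [13].

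Several of our tools are known. Lemma 3.2 is a form of backward uniqueness for the heat equation on a half-line [14,15], for which the Phragmén–Lindelöf principle was used in [16]. Lemma 4.6 is an approximation theorem of Runge type, compare [17]. The conditional independence in Lemma 4.5 underlies likelihood methods for spike data [18]. Building an estimator from pairwise tests is an idea of Le Cam [19].

## 2 Noisy Circuits and Their Liquid States

As in [1], an input $u=\langle u_1,\dots,u_n\rangle$ consists of $n$ spike trains $u_j\subseteq\mathbb R$, in each of which distinct spikes have distance at least $\Delta>0$. The set $U$ of all inputs is compact and metrizable under vague convergence, that is, convergence of the spike times.

**Definition 2.1** *A time invariant filter $F:U\to\mathbb R^{\mathbb R}$ is* admissible *if $(Fu)(0)$ is a continuous function of $u$ that depends only on the spikes before time $0$.*

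This includes every time invariant filter that has fading memory on spike trains in the sense of [1] and whose outputs are continuous in time, as is assumed there. Indeed, the two notions of convergence differ only when a spike crosses time $0$, and by continuity in time a spike at $0$ does not affect $(Fu)(0)$.

The input enters the circuit through the vector of currents

$$I_u(t)=\Big\langle \sum_{s\in u_j}\kappa(t-s)\Big\rangle_{j\le n}.$$

The kernel $\kappa$ vanishes for $t<0$ and consists of finitely many pieces. Each piece is a finite linear combination of terms $t^le^{bt}$, with $b<0$ on the unbounded piece. Then the functions $I_u$ are uniformly bounded, and $u\mapsto I_u$ is continuous into $L^1_{\rm loc}$. Each $I_u$ is *piecewise analytic*: every bounded interval contains finitely many breakpoints, between which $I_u$ agrees with entire functions.

We assume that inputs which differ before time $0$ give currents which are not almost everywhere equal before time $0$. This is clearly necessary for separation. It holds if the only discontinuity of $\kappa$ is a jump at $0$, as for $e^{-t}$ or $\max(1-t,0)$. It also holds for $te^{-t}$, where the spikes are the kinks of $I_u$.

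A *circuit* consists of finitely many neurons, whose potentials obey

$$dV_i=\big(-\lambda_iV_i+J_i(t)\big)\,dt+\sigma_i\,dW_i,\qquad J_i=\mu_i+a_i\cdot I_u+R_i. \tag{1}$$

Here $\lambda_i,\sigma_i>0$, $\mu_i\in\mathbb R$, $a_i\in\mathbb R^n$, and the $W_i$ are independent Brownian motions. When $V_i$ reaches $1$ the neuron fires. Its potential is then held at $0$ for a refractory period $r_i\in(0,\ell]$, after which it is *released*. The circuit starts at a time $t_I$ with potentials $V_i(t_I)<1$.

Neuron $i$ has a set $\mathrm{Pre}(i)$ of presynaptic neurons, with $i\notin\mathrm{Pre}(i)$. Informally, all that we require of the recurrent current $R_i$ is that it decays exponentially once these neurons have been silent for time $\ell$.

Formally, fix $k\ge0$ decay rates $\alpha_1,\dots,\alpha_k>0$. The current $R_i(t)$ and its components $X_i(t)\in\mathbb R^k$ are arbitrary bounded measurable functions of $t$ and of the spikes fired in the circuit before $t$. We require for $t_I+\ell\le s\le t$ that

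$$R_i(s)=\sum_{l=1}^kX_{il}(t)\,e^{\alpha_l(t-s)}\quad\text{if no neuron of }\mathrm{Pre}(i)\text{ fires in }[s-\ell,t]. \tag{2}$$

This covers exponential synaptic currents with delays up to $\ell$, as in the simulations of [2]. Their bounded amplitudes may have either sign, and may undergo any spike-dependent depression, facilitation or long term plasticity.

Fix also $0<d<\ell<\delta$. We call the synapses *brief* if $k=0$ and, for $t\ge t_I+\ell$, we have $R_i(t)=0$ unless a neuron of $\mathrm{Pre}(i)$ fires in $[t-\ell,t-d]$.

**Definition 2.2** *The* liquid state *$\mathbf x(t)$ is one of the following:*

- *the* snapshot *$\langle V_i(t),X_i(t)\rangle_i$, which for $k=0$ consists of the potentials alone;*
- *if the synapses are brief, the* raster *of all spikes that the circuit fires in $(t-\delta,t]$.*

All results hold for both choices. In neither case does the readout see the input lines.

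For computations in a single trial we need a measure of circuit size. Fix a constant $K\ge2$, which may be arbitrarily large. A neuron is *regular* if

$$\lambda_i,\sigma_i\in[\tfrac1K,K],\qquad r_i\ge\tfrac1K,\qquad |\mu_i|,|a_i|,|R_i|,|X_i|\le K,\qquad V_i(t_I)\in[-K,1-\tfrac1K].$$

The *group* $G_i$ of neuron $i$ consists of $i$, its presynaptic neurons, and their presynaptic neurons.

**Definition 2.3** *A circuit* has $m$ probes *if it contains $m$ neurons $i$, the probes, such that*

*(i) their groups $G_i$ are pairwise disjoint, and each consists of at most $K$ neurons, all regular;*

*(ii) for every unit vector $z\in\mathbb R^n$ at least $m/K$ probes satisfy $|a_i\cdot z|\ge1/K$.*

The groups may interact with each other and with the remaining neurons, on which no further condition is imposed.

**Remark 2.4** Suppose that each input line has $N$ targets of its own, with weights bounded away from $0$. If all neurons are regular and the circuit has bounded degree, we can greedily choose equally many targets of each line at mutual graph distance greater than $4$. After enlarging $K$ this gives $m\ge cN$ probes, with $c>0$ independent of $N$.

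Sparse random circuits behave in the same way. Let synapses of bounded strength be drawn independently, with probabilities whose row and column sums are at most $K_0$, as in the distance-dependent rule of [2]. The expected number of neurons within distance $4$ of a given neuron is at most $(1+2K_0)^4$. By Markov's inequality, with probability at least $1-\gamma$, half the targets of each line have at most $2n(1+2K_0)^4/\gamma$ such neighbors. A greedy choice among these targets again gives $m\ge cN$, where $c$ and $K$ now depend on $\gamma$.

## 3 The Potential Distribution of a Noisy Neuron Determines Its Input

In this section we consider one neuron with a given bounded current $J$. Let $Y$ solve $dY=(-\lambda Y+J)\,dt+\sigma\,dW$ with $Y(s)=x\le1$ and without reset. The law of $Y(t)$ is a Gaussian $\Gamma^J_{s,t}(x,\cdot)$. Its variance is an increasing function of $t-s$, and its mean is

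$$M^J_{s,t}(x)=xe^{-\lambda(t-s)}+\int_s^te^{-\lambda(t-t')}J(t')\,dt'.$$

For $x\in\{0,1\}$ this mean has modulus at most $1+\sup|J|/\lambda$.

Let $\tau$ be the first time at which $Y=1$, and put $P^J_{s,t}(x,\cdot)=\Pr(Y(t)\in\cdot\,,\ \tau>t)$. The strong Markov property gives

$$P^J_{s,t}(x,\cdot)=\Gamma^J_{s,t}(x,\cdot)-E\big[\Gamma^J_{\tau,t}(1,\cdot);\ \tau\le t\big]. \tag{3}$$

We write $C_0$ for the continuous functions on $(-\infty,1)$ that tend to $0$ at both ends.

We will often use the following *continuity* property, in which $J$ ranges over a bounded subset of $L^\infty$ with the weak\* topology. Along any convergent sequence of arguments $(\lambda,\sigma,s,x,J)$ the paths $Y$ converge locally uniformly. The times $\tau$ then converge almost surely, because $Y$ exceeds $1$ immediately after reaching it. Moreover $\tau$ has no atom after $s$. Hence $\Pr(\tau\le t)$ and $P^J_{s,t}\phi(x)$, for $\phi\in C_0$, are jointly continuous in these arguments as long as $(s,x)\ne(t,1)$. Both tend to $0$ as $x\to-\infty$, uniformly on compact sets of the other arguments.

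A neuron that is observed at time $0$ has either been evolving freely since time $-T$, or has been released from the value $0$ at a later time. Its possible starting points $(s,x)$ thus form the set

$$\Sigma_T=\big(\{-T\}\times(-\infty,1]\big)\cup\big([-T,0]\times\{0\}\big).$$

**Theorem 3.1** *Let $J,\tilde J$ be piecewise analytic on $[-T,0]$, and let $\rho,\tilde\rho$ be finite nonnegative measures on $\Sigma_T$. Assume that $\rho(\{-T\}\times(-\infty,1))>0$ and that*

$$\int P^J_{s,0}(x,\cdot)\,d\rho=\int P^{\tilde J}_{s,0}(x,\cdot)\,d\tilde\rho .$$

*Then $J=\tilde J$ almost everywhere on $[-T,0]$.*

It is essential that $\rho$ and $\tilde\rho$ are arbitrary. In section 4 we select neurons according to the behavior of their neighbors, and this distorts their firing statistics in an unknown way.

The proof uses the following lemma, which is proved in the Appendix. We write $\mathcal N(y,\vartheta)$ for the Gaussian with mean $y$ and variance $\vartheta\ge0$.

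**Lemma 3.2** *Let $\omega_1$ and $\omega_2$ be finite signed measures on $\mathbb R$ and on $[-D,D]\times[0,\Theta]$, respectively. If*

$$\int\mathcal N(y,\Theta)\,\omega_1(dy)=\int\mathcal N(y,\vartheta)\,\omega_2(dy,d\vartheta),$$

*then $\omega_1$ is supported in $[-D,D]$.*

**Proof of Theorem 3.1:** Put $\nu_t=\int_{\{s\le t\}}P^J_{s,t}(x,\cdot)\,d\rho$. Define $\tilde\nu_t$ likewise, and let $q_t=\nu_t-\tilde\nu_t$. We cut $[-T,0]$ at the breakpoints of $J$ and $\tilde J$ and treat the pieces from right to left, starting from $q_0=0$.

Let $[t_1,t_2]$ be a piece such that $q_{t_2}$ vanishes outside the point $0$. It suffices to show that $J=\tilde J$ on $(t_1,t_2)$, and that $q_{t_1}$ vanishes outside $0$ if $t_1>-T$.

*Step 1: The currents agree.* On $(t_1,t_2]\times(0,1]$ the measures $\nu_t$ have a smooth density $p(t,y)$ with

$$\partial_tp=\tfrac{\sigma^2}2\partial_y^2p+\lambda\,\partial_y(yp)-J(t)\,\partial_yp,\qquad p(t,1)=0. \tag{4}$$

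Indeed, $p$ is a mixture of Dirichlet Green functions whose poles lie at time $t_1$ or on the line $y=0$. These are dominated by Gaussian densities, so they are uniformly bounded on compact subsets of the region. The interior and boundary Schauder estimates [20] then bound all their derivatives uniformly. The assumption on $\rho$ gives $p>0$ for $0<y<1$. Hence $\partial_yp(t_2,1)<0$ by Hopf's boundary point lemma [20].

Differentiating (4) in $t$, and using (4) to eliminate $\partial_tp$, we find by induction on $l\ge0$ that

$$\partial_t^{\,l+1}p=-J^{(l)}\,\partial_yp+\mathcal D_l\,p .$$

Here $\mathcal D_l$ is a differential operator in $y$ whose coefficients depend only on $y$ and on $J,\dots,J^{(l-1)}$. The left side vanishes at $y=1$. Therefore the function $p(t_2,\cdot)$ determines, one after another, all left derivatives of $J$ at $t_2$. The same formulas hold for $\tilde J$, with the same function $p(t_2,\cdot)$. By analyticity $J=\tilde J$ on $(t_1,t_2)$.

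From now on assume $t_1>-T$.

*Step 2: $q_t$ vanishes on $(-\infty,0)$ for $t\in[t_1,t_2)$.* By Step 1 and the Markov property,

$$q_{t_2}=q_tP^J_{t,t_2}+\int_{\{t<s\le t_2\}}P^J_{s,t_2}(0,\cdot)\,d(\rho-\tilde\rho).$$

Insert (3), and recall that $q_{t_2}$ is a multiple of $\mathcal N(0,0)$. It follows that $q_t\Gamma^J_{t,t_2}$ is a signed mixture of Gaussians whose means are bounded and whose variances do not exceed that of $\Gamma^J_{t,t_2}$. By Lemma 3.2, $q_t$ has bounded support.

On the other hand, $q_t$ has a real analytic density on $(-\infty,0)$. To see this, write $\nu_t$ by (3) as a finite signed mixture of Gaussians, and fix $y_0<0$. In the complex disc $|y-y_0|<|y_0|/4$, all Gaussian densities with variance above a given positive number are uniformly bounded. The Gaussians of sufficiently small variance in the mixture started from $0$ or $1$ shortly before $t$, so their means $M$ exceed $y_0/4$. For them $\operatorname{Re}(y-M)^2\ge3y_0^2/16$ in the disc, so their densities are uniformly bounded as well. Thus the density of the mixture is holomorphic in the disc, and the same holds for $\tilde\nu_t$.

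An analytic function on $(-\infty,0)$ with bounded support is zero, which proves the claim.

*Step 3: $q_{t_1}$ vanishes on $(0,1)$.* Let $Q_{s,t}$ be the transition kernel of $Y$ killed on leaving $(0,1)$, and let $\mathcal L_s$ be the generator of $Y$. Fix $t\in(t_1,t_2]$ and $\psi\in C_c^\infty(0,1)$. The function $f(s,y)=Q_{s,t}\psi(y)$ is smooth on $[t_1,t]\times[0,1]$, vanishes for $y\in\{0,1\}$, and solves $(\partial_s+\mathcal L_s)f=0$. Extend it smoothly to $y<0$ with bounded support. Since $f$ vanishes at the threshold and at the reset value, Itô's formula gives

$$q_t\big(f(t,\cdot)\big)-q_{t_1}\big(f(t_1,\cdot)\big)=\int_{t_1}^tq_s\big((\partial_s+\mathcal L_s)f\big)\,ds .$$

By Step 2 the right side is zero, and the left side involves only $(0,1)$. Hence $q_t=q_{t_1}Q_{t_1,t}$ on $(0,1)$.

So for $t>t_1$ the density of $q_t$ on $[0,1]$ is a smooth solution of the equation in (4), and it vanishes at both endpoints. We now use the classical backward uniqueness theorem [21]: a smooth solution of a linear uniformly parabolic equation with smooth coefficients on a closed rectangle is zero if it vanishes on the lateral sides and at the final time. It yields $q_t=0$ on $(0,1)$ for all $t\in(t_1,t_2]$. As $t\downarrow t_1$, $Q_{t_1,t}\psi$ converges boundedly to $\psi$. Hence $q_{t_1}(\psi)=0$. $\square$

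## 4 Real-Time Computing with Arbitrary Recurrent Weights

We now return to the circuits of section 2. Recall that $\mathbf x(t)$ denotes the snapshot or, for brief synapses, the raster.

**Theorem 4.1** *Consider any circuit whose vectors $a_i$ span $\mathbb R^n$, with initial potentials restricted to a compact subset of $(-\infty,1)$. Let $u,v\in U$ differ before time $0$. Then there are $T_0,\gamma>0$ such that the laws of $\mathbf x(0)$ under $u$ and under $v$ have total variation distance at least $\gamma$. This holds for all starting times $t_I\le-T_0$ and all such initial potentials, which may be different in the two runs.*

For a single input line the hypothesis just says that the input reaches some neuron.

**Theorem 4.2** *Let $F$ be an admissible filter and let $\varepsilon>0$. There are $T_0,c,C>0$, depending only on $F$, $\varepsilon$ and the constants and kernel fixed in section 2, with the following property. For every circuit with $m$ probes there is a readout map $f$ such that*

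$$\Pr\big(|f(\mathbf x(t))-(Fu)(t)|\ge\varepsilon\big)\le Ce^{-cm}\qquad\text{for all }u\in U\text{ and all }t\ge t_I+T_0 .$$

*The map $f$ depends on the circuit only through its wiring, the choice of probes, and the parameters $\lambda_i,\sigma_i,\mu_i,a_i,r_i$. It reads potentials, currents or spike times with a finite range and precision that do not depend on the circuit.*

**Remark 4.3** (a) The rounded liquid state takes finitely many values. Hence, at the price of replacing $\varepsilon$ by $2\varepsilon$, the readout can be taken from any class with the approximation property of [1]. By a union bound it is correct at exponentially many prescribed times simultaneously.

(b) Both the noise and the threshold are needed. Take identical unconnected neurons with equal initial potentials and a subthreshold input. Without noise the raster is empty and the snapshot amounts to one real number. This number is a continuous function of two input spike times, so it cannot determine them. With noise but without threshold, the potentials are Gaussian with this number as their mean, and the same obstruction applies. With both, Theorem 4.2 applies to this circuit.

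(c) The disjointness of the groups cannot simply be dropped. Let $\kappa$ have finite duration, and let one neuron without inputs reach all others through delayed copies of their input synapses. An old spike of this hub and an old input spike then produce the same law of the raster. The probabilities that the hub fires once, or not at all, do not depend on the size of the circuit. So the error probability cannot tend to $0$.

Both theorems follow from the next lemma.

**Lemma 4.4** *Let $u,v\in U$ differ before time $0$. There are open neighborhoods $\mathcal U\ni u$, $\mathcal V\ni v$ and constants $T_0,c,C>0$ with the following property. Every circuit with $m$ probes and $t_I\le-T_0$ has a test, based on $\mathbf x(0)$, that outputs $1$ for each input in $\mathcal U$ and $0$ for each input in $\mathcal V$, with error probability at most $Ce^{-cm}$. The test has the dependence on the circuit and the finite precision stated in Theorem 4.2.*

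**Proof of Theorem 4.1:** Take $m$ independent copies of the circuit, where $m$ is a multiple of its size. Choose one probe in each copy, using every neuron equally often. This satisfies Definition 2.3 for some $K$ that does not depend on $m$. Fix $m$ so large that the test of Lemma 4.4 errs with probability at most $1/4$. Then the $m$-fold products of the two laws have distance at least $1/2$. Hence the laws themselves have distance at least $1/(2m)$. $\square$

**Proof of Theorem 4.2:** By time invariance we may take $t=0$. The pairs $(u,v)$ with $|(Fu)(0)-(Fv)(0)|\ge\varepsilon$ form a compact set, and Lemma 4.4 applies to each of them. Cover this set by finitely many of the products $\mathcal U_l\times\mathcal V_l$, and perform the corresponding tests.

Call an input $w$ *consistent* if, for every $l$, test $l$ gave $1$ in case $w\in\mathcal U_l$ and $0$ in case $w\in\mathcal V_l$. The readout outputs $(Fw)(0)$ for some consistent $w$, and $0$ if there is none. The true input is consistent except with probability $Ce^{-cm}$. A pair of consistent inputs lies in no product $\mathcal U_l\times\mathcal V_l$, so their values of $F$ differ by less than $\varepsilon$. $\square$

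The proof of Lemma 4.4 needs three auxiliary results. From now on $c,C$ denote positive constants that do not depend on the circuit or on the input that drives it. Let $B$ be a common bound on $|J_i|$ for all regular neurons and all inputs, and put $D=1+BK$.

Let $\mathcal S_t$ be the $\sigma$-algebra generated by the spikes of the circuit up to time $t$. Let $\eta_{i,t}$ be the conditional law of $V_i(t)$ given $\mathcal S_t$. The *starting point* $(s,x)$ of neuron $i$ at time $t$ consists of its last release time and the value $0$. It is $(t_I,V_i(t_I))$ if the neuron has never fired, and $(t,0)$ if the neuron is refractory.

**Lemma 4.5** *(a) Given $\mathcal S_t$, the potentials $V_i(t)$ are independent, and*

$$\eta_{i,t}=P^{J_i}_{s,t}(x,\cdot)\big/P^{J_i}_{s,t}(x,\mathbb R).$$

*In (b)–(d) let $t\ge t_I+1$, and let $i$ be regular.*

*(b) We have $\int e^{-y}\,d\eta_{i,t}\le C$ and $\eta_{i,t}((-\infty,\frac12])\ge c$. For every $L>0$ there are $L'$ and $c_L>0$ such that $\eta_{i,t}([-L',-L])\ge c_L$ whenever $s\le t-1$.*

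*(c) For every $T$ there is $p_T>0$ such that $Y$, started from $0$ or from $\eta_{i,t}$ and driven by any current $|J|\le B$, stays below $1$ for time $T$ with probability at least $p_T$.*

*(d) Fix $T,\beta>0$ and any $m'$ probes. With probability at least $1-e^{-cm'}$, at least $cm'$ of their groups are silent during $[t,t+T]$. The same holds for the event that $\mathrm{Pre}(i)$ is silent during $[t,t+T]$ while $i$ fires in a prescribed interval of length $\beta$ within $[t+\ell,t+T]$. This interval may depend on $i$, and $c$ depends on $T$ and $\beta$.*

The proof is given in the Appendix.

The next lemma provides a function of the present potential whose mean is almost zero if the neuron has fired recently, whatever current it has received. For a neuron that has been silent, the mean is almost nonnegative.

**Lemma 4.6** *Let $T,\epsilon>0$, and let $\chi$ be continuous with compact support in $(-\infty,-D)$. There is a finite subset of $C_0$ that contains, for every $\lambda,\sigma\in[1/K,K]$, a function $\phi$ with*

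$$\big|P^J_{s,0}\phi(x)-\chi\big(M^J_{s,0}(x)\big)\big|\le\epsilon\qquad\text{for all }(s,x)\in\Sigma_T\text{ and all }|J|\le B .$$

Note that $\chi(M^J_{s,0}(0))=0$ for all $s$.

**Proof of Lemma 4.6:** First fix $\lambda$ and $\sigma$. Let $\Omega$ be the product of $\Sigma_T$ with the weak\* compact ball $\{|J|\le B\}$ of $L^\infty[-T,0]$. Both terms in the claim are continuous functions on $\Omega$ that vanish at infinity. By the Hahn–Banach theorem it suffices to show that a finite signed measure $\omega$ on $\Omega$ which annihilates all $P\phi$ also annihilates $\chi(M)$.

Such a measure satisfies $\int P^J_{s,0}(x,\cdot)\,d\omega=0$. Let $\omega_1$ be the image under $M$ of the restriction of $\omega$ to $\{s=-T\}$, and let $\Theta$ be the variance of $\Gamma_{-T,0}$. By (3), $\int\mathcal N(y,\Theta)\,\omega_1(dy)$ is a signed mixture of Gaussians that started from $0$ or $1$ during $[-T,0]$. Their means lie in $[-D,D]$, and their variances are at most $\Theta$. By Lemma 3.2, $\omega_1$ is supported in $[-D,D]$. Hence $\int\chi(M)\,d\omega=\int\chi\,d\omega_1=0$.

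By continuity, a function $\phi$ with error $\epsilon/2$ at $(\lambda,\sigma)$ has error at most $\epsilon$ nearby. Compactness of $[1/K,K]^2$ completes the proof. $\square$

The last lemma lets us replace potentials by spike times. It is proved in the Appendix. A *dyadic bin* is an interval $(j2^{-l},(j+1)2^{-l}]$ with integers $j,l$.

**Lemma 4.7** *Fix $\lambda,\sigma,J$ and a dyadic rational $t_0<0$. For every $\phi\in C_0$ and $\epsilon>0$ there is a finite linear combination $\Phi$ of indicators of dyadic bins in $(t_0,0]$ such that*

$$\big|E[\Phi(\tau)\mid Y(t_0)=x]-\phi(x)\big|\le\epsilon\qquad\text{for all }x<1 .$$

*One can choose $\Phi$ so that this also holds for all nearby $\lambda,\sigma,J$, with $J$ in a given bounded set.*

**Proof of Lemma 4.4 for snapshots:** Choose $s_*<0$, not a breakpoint of $I_u$ or $I_v$, with $z=I_u(s_*)-I_v(s_*)\ne0$. Keep only the probes with $|a_i\cdot z|\ge|z|/K$. There are at least $m/K$ of them, and we denote their number again by $m$. Put $T=|s_*|+1$, $T'=T+\ell$ and $p=p_{T'}$. Assume $t_I\le-T'-\delta-2$, and let $w$ be the actual input.

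The *label* of probe $i$ is $\zeta_i=(\lambda_i,\sigma_i,\mu_i,a_i,X_i(0))$. It is $\mathcal S_0$-measurable and known to the readout. It lies in the compact set $\Lambda$ defined by the bounds for regular neurons and by $|a\cdot z|\ge|z|/K$. For $\zeta\in\Lambda$ put

$$J_{w,\zeta}(s)=\mu+a\cdot I_w(s)+\sum_lX_le^{-\alpha_ls}.$$

If $\mathrm{Pre}(i)$ is silent during $[-T',0]$, then (2) gives $J_i=J_{w,\zeta_i}$ on $[-T,0]$.

*Step 1: Weights that detect silence.* Let $L=(2D+1)e^{KT'}$, and take $L'$ from Lemma 4.5(b). For $x\in[-L',-L]$ and $|J|\le B$, the means $M^J_{-T',0}(x)$ lie in a fixed compact subset of $(-\infty,-D)$. Choose $\chi$ as in Lemma 4.6, with $0\le\chi\le1$ and $\chi=1$ on this subset.

Consider $j\in\mathrm{Pre}(i)$, with starting point $(s,x)$ at time $0$. If $s>-T'$, put $g_j=0$. Otherwise put

$$g_j=\frac{\int\chi\big(M^{J_j}_{-T',0}(y)\big)\,\eta_{j,-T'}(dy)}{\int P^{J_j}_{-T',0}(y,\mathbb R)\,\eta_{j,-T'}(dy)} .$$

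Then $0\le g_j\le1/p$, and $g_j>0$ implies that $j$ is silent during $[-T',0]$. For any $\epsilon>0$, Lemma 4.5(a,c) and Lemma 4.6 (with $T'$ for $T$) give functions $\phi_j$ from a finite set such that

$$\big|E[\phi_j(V_j(0))\mid\mathcal S_0]-g_j\big|\le\epsilon/p . \tag{5}$$

The weights $g_j$ do not depend on $\epsilon$, which will be chosen last. Put $h_i=\prod_{j\in\mathrm{Pre}(i)}g_j$.

*Step 2: The weighted distribution of the probes.* By Lemma 4.5(a) and the Markov property,

$$\eta_{i,0}=\int P^{J_i}_{s,0}(x,\cdot)\,d\rho_i$$

for a measure $\rho_i$ on $\Sigma_T$. Up to normalization, $\rho_i$ is the point mass at the starting point of $i$ if this lies after $-T$, and it is $\eta_{i,-T}$ placed at time $-T$ otherwise. The normalizing factor lies in $[1,1/p]$. Define a measure on $\Lambda\times\Sigma_T$ by

$$\rho=\frac1m\sum_ih_i\;\delta_{\zeta_i}\otimes\rho_i ,$$

where $\delta_{\zeta_i}$ is the point mass at $\zeta_i$.

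Lemma 4.5(b) bounds $\int e^{-x}\,d\rho$ by a constant. Suppose that $G_i$ is silent during $[-T'-\delta-1,0]$. Then all its members have starting times at most $-T'-1$. Hence $h_i\ge c_L^K$ and $\rho_i(\{-T\}\times(-\infty,\frac12])\ge c$. By Lemma 4.5(d) there is therefore a constant $A$ such that, except with probability $e^{-cm}$, the measure $\rho$ belongs to

$$\mathcal M=\Big\{\rho\ge0:\ \int e^{-x}\,d\rho\le A,\quad \rho\big(\Lambda\times\{-T\}\times(-\infty,\tfrac12]\big)\ge\tfrac1A\Big\}.$$

This set is convex. It is also weakly compact, because the first condition gives bounded mass and tightness, and both conditions are closed.

*Step 3: A separating function.* For $\rho\in\mathcal M$ define a measure $N_w\rho$ on $\Lambda\times(-\infty,1)$ by

$$N_w\rho(\psi)=\int \big(P^{J_{w,\zeta}}_{s,0}\psi(\zeta,\cdot)\big)(x)\;\rho(d\zeta,ds,dx).$$

Here $\psi$ ranges over the continuous functions that vanish at infinity, and $P$ uses the parameters $\lambda,\sigma$ of $\zeta$. By continuity, $N_w\rho(\psi)$ is jointly continuous in $(w,\rho)$. Thus $N_u\mathcal M$ and $N_v\mathcal M$ are convex and weak\* compact.

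These two sets are disjoint. For suppose that $N_u\rho=N_v\tilde\rho$. Disintegrate $\rho$ and $\tilde\rho$ with respect to the sum of their marginals on $\Lambda$. For almost every $\zeta$ we obtain finite measures $\rho_\zeta,\tilde\rho_\zeta$ on $\Sigma_T$ with

$$\int P^{J_{u,\zeta}}_{s,0}(x,\cdot)\,d\rho_\zeta=\int P^{J_{v,\zeta}}_{s,0}(x,\cdot)\,d\tilde\rho_\zeta .$$

On a set of labels of positive measure, $\rho_\zeta$ charges $\{-T\}\times(-\infty,1)$. For these labels Theorem 3.1 gives $J_{u,\zeta}=J_{v,\zeta}$ almost everywhere. But the difference of these currents is continuous at $s_*$ and has the value $a\cdot z\ne0$ there, a contradiction.

The Hahn–Banach theorem now gives a function $\psi$ that strictly separates the two sets. Rescale $\psi$ and use the compactness of $\mathcal M$. We obtain a number $b$ and neighborhoods $\mathcal U,\mathcal V$ such that for all $\rho\in\mathcal M$

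$$N_w\rho(\psi)\ge b+4\quad(w\in\mathcal U),\qquad N_w\rho(\psi)\le b-4\quad(w\in\mathcal V). \tag{6}$$

None of these objects depends on the circuit or on $\epsilon$.

*Step 4: The test.* Consider the statistic

$$Z=\frac1m\sum_i\psi(\zeta_i,V_i(0))\prod_{j\in\mathrm{Pre}(i)}\phi_j(V_j(0)). \tag{7}$$

Given $\mathcal S_0$, all factors of all summands are independent. Since $h_i>0$ implies $J_i=J_{w,\zeta_i}$ on $[-T,0]$, the measure $\rho$ of Step 2 satisfies

$$N_w\rho(\psi)=\frac1m\sum_ih_i\,E[\psi(\zeta_i,V_i(0))\mid\mathcal S_0].$$

Each product in (7) has at most $K$ factors. So by (5) we can fix $\epsilon$ such that $|E[Z\mid\mathcal S_0]-N_w\rho(\psi)|\le1$.

The summands are now bounded by a constant. Hoeffding's inequality gives $|Z-E[Z\mid\mathcal S_0]|\le1$ except with probability $2e^{-cm}$. Finally, $\psi$ and the finitely many $\phi_j$ are uniformly continuous and vanish at infinity. So rounding the snapshot to a fixed finite grid changes $Z$ by at most $1$. By (6), the test that outputs $1$ when the rounded value of $Z$ exceeds $b$ has the required properties. $\square$

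**Proof of Lemma 4.4 for rasters:** Now $k=0$, so the labels are constants. Fix a dyadic rational $\ell'\in(\ell,\delta)$. Below, $t_0<0$ is a dyadic rational with $|t_0|<\min(d,\delta-\ell')$. Since the synapses are brief,

$$R_j=0\text{ on }[t_0,0]\quad\text{if }\mathrm{Pre}(j)\text{ is silent during }(t_0-\ell',t_0]. \tag{8}$$

The raster shows whether this condition holds.

*Case 1: $I_u=I_v$ almost everywhere on some interval $[t_0,0]$.*

Then the currents differ before $t_0$. We carry out the preceding proof at time $t_0$ instead of $0$, with one change. Let $e_i$ be the indicator that $G_i$ is silent during $(t_0-\ell',t_0]$, and multiply both $h_i$ and the $i$th summand of (7) by $e_i$. The proof is unaffected, because $e_i$ is $\mathcal S_{t_0}$-measurable and equals $1$ for the silent groups counted in Step 2.

Suppose that $e_i=1$ and $j\in\{i\}\cup\mathrm{Pre}(i)$. Then $j$ is not refractory at $t_0$, and by (8) its current on $[t_0,0]$ is $\mu_j+a_j\cdot I_w$. So its first spike time $\tau_j$ in this interval depends only on $V_j(t_0)$ and on its own later noise. This current is the same for $w=u$ and for $w=v$.

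Use Lemma 4.7 to replace each factor of (7) by a function $\Phi_j(\tau_j)$, which is $0$ if $j$ does not fire. By compactness of the parameter ranges, finitely many functions $\Phi$ suffice. They remain valid for all $w\in\mathcal U\cup\mathcal V$ once these neighborhoods are made small enough. With sufficient accuracy the replacement changes $E[Z\mid\mathcal S_{t_0}]$ by at most $1$, and this error takes the place of the rounding error.

The new factors are bounded and conditionally independent, so Step 4 applies again. The resulting test only needs to know in which dyadic bins of a fixed width each neuron has fired.

*Case 2: There is no such interval.*

By piecewise analyticity we can choose $t_0$, not a breakpoint, with $z=I_u(t_0)-I_v(t_0)\ne0$. Select the probes and define $\Lambda$ as before, using this $z$. Choose a dyadic rational $t_1\in(t_0,0)$ so close to $t_0$ that, for all labels, $a\cdot(I_u-I_v)$ has the sign of $a\cdot z$ throughout $[t_0,t_1]$.

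Let $\pi_w(\zeta,s)$ be the probability that a neuron with current $J_{w,\zeta}$, released at time $s$, fires by time $t_1$. For $s=t_0$ and the same noise, the paths for $u$ and for $v$ are strictly ordered on $(t_0,t_1]$. Since Wiener measure has full support, there is a positive probability that only the upper path reaches $1$. By compactness of $\Lambda$ there is thus $\gamma>0$ with

$$\operatorname{sgn}(a\cdot z)\big(\pi_u(\zeta,t_0)-\pi_v(\zeta,t_0)\big)\ge4\gamma\qquad\text{for all }\zeta\in\Lambda .$$

Let $\bar\pi(\zeta)$ be the average of these two probabilities. Choose neighborhoods $\mathcal U,\mathcal V$ and a bin width $\beta$ with $2\beta<\min(1/K,\,t_1-t_0)$. Make them so small that $\pi_w(\zeta,s)$ varies by at most $\gamma$ when $w$ ranges over either neighborhood and $s$ over $[t_0,t_0+2\beta]$.

For each probe choose a dyadic bin of width $\beta$ inside $[t_0-r_i,\,t_0-r_i+2\beta]$. Let $e_i$ be the indicator that $i$ fires in this bin and that $\mathrm{Pre}(i)$ is silent during $(t_0-\ell',t_0]$. If $e_i=1$, then $i$ is released during $[t_0,t_0+2\beta]$, and by (8) it receives no recurrent current on $[t_0,0]$. Put

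$$Z=\frac1m\sum_ie_i\operatorname{sgn}(a_i\cdot z)\Big(\mathbf 1\{i\text{ fires in }(t_0,t_1]\}-\bar\pi(\zeta_i)\Big).$$

Given $\mathcal S_{t_0}$ the summands are independent. The conditional mean of $Z$ is at least $\frac\gamma m\sum e_i$ for $w\in\mathcal U$, and at most $-\frac\gamma m\sum e_i$ for $w\in\mathcal V$. Lemma 4.5(d), applied to $[t_0-2\ell',t_0]$, gives $\sum e_i\ge cm$ except with probability $e^{-cm}$. By Hoeffding's inequality the test $Z>0$ has the required properties. $\square$

## 5 Conclusions

For the noisy integrate-and-fire circuits considered here, the separation hypothesis of the liquid state machine holds as soon as the input weights have full column rank. It requires no diversity of the neurons and no randomness or tuning of the recurrent weights. Noise, which [1] treats as a disturbance to be averaged out, produces the separation together with the firing threshold. In a large sparse circuit this separation is available in a single trial. A fixed readout then computes a fading memory filter even while plasticity permanently changes the recurrent weights within their bounds.

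The results have definite limits. Their constants come from compactness and duality, and they must be expected to be very large, since the readout relies on rare silent groups. So the theorems do not explain the performance of circuits with a few hundred neurons and linear readouts. Theorem 4.2 does not cover circuits in which all in-degrees grow with the size. For rasters we have not treated recurrent currents with infinite tails. The proof also uses that spike trains produce piecewise analytic currents, so it does not apply to general analog inputs.

Within these limits, the results change what a theory of microcircuits has to explain. Among large sparse noisy circuits, universal computational power does not distinguish one architecture from another. Any advantage of diverse components or of particular recurrent connections has to lie in the number of neurons or in the simplicity of the readout that a computation requires.

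## 6 Appendix

**Proof of Lemma 3.2:** Taking Fourier transforms, we get for real $\xi$

$$\int e^{i\xi y}\,\omega_1(dy)=g(\xi):=\int e^{i\xi y+(\Theta-\vartheta)\xi^2/2}\,\omega_2(dy,d\vartheta).$$

The function $g$ is entire of order at most $2$, and $|g|\le\|\omega_1\|$ on the real axis. Where $|\operatorname{Im}\xi|\ge|\operatorname{Re}\xi|$ we have $\operatorname{Re}\xi^2\le0$, and hence $|g(\xi)|\le\|\omega_2\|e^{D|\operatorname{Im}\xi|}$.

The rest of the plane consists of four sectors of opening $\pi/4$. In each of them consider $g(\xi)e^{\pm iD\xi}$, with the plus sign in the upper half-plane. This function is bounded on the two bounding rays and has order less than $4$. By the Phragmén–Lindelöf principle it is bounded in the sector.

Thus $|g(\xi)|\le Ce^{D|\operatorname{Im}\xi|}$ everywhere. The Paley–Wiener–Schwartz theorem shows that $\omega_1$ is supported in $[-D,D]$. $\square$

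**Proof of Lemma 4.5:** (a) The law of the circuit is unchanged if neuron $i$ uses, after its $l$th spike, the increments of a fresh Brownian motion $W_{i,l}$, for $l\ge0$. Fix spike counts $(n_i)$. Consider the auxiliary circuit in which each neuron $i$ stops firing after $n_i$ spikes. Its spikes, currents and release times are functions of the $W_{i,l}$ with $l<n_i$.

The original circuit has the counts $(n_i)$ at time $t$ exactly if two conditions hold. First, the auxiliary circuit has fired all these spikes by time $t$. Second, for each $i$, the path driven by $W_{i,n_i}$ and by the auxiliary current stays below $1$ from its release until $t$. In that case the two circuits agree up to time $t$.

Given the $W_{i,l}$ with $l<n_i$, the first condition is decided. The second is an intersection of events about the independent processes $W_{i,n_i}$. So the conditional law of the potentials is the stated product. This product depends only on the spikes, and it is therefore also the conditional law given $\mathcal S_t$.

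*Lower bounds in (b).* The Gaussian process $Y$ has nonnegative covariances. Slepian's inequality [22], applied to compare $Y(t)$ with an independent copy of it, gives

$$\Pr(\tau>t,\ Y(t)\le y)\ \ge\ \Pr(\tau>t)\,\Pr(Y(t)\le y).$$

Hence $\eta_{i,t}((-\infty,y])\ge\Pr(Y(t)\le y)$.

If $t-s\ge1$, the mean of $Y(t)$ is at most $D$ and its variance is bounded below. This gives a positive lower bound for every fixed $y$. If $t-s<1$, then $x=0$, the mean is at most $B(t-s)$, and the variance is at least $c(t-s)$. This gives a positive lower bound for $y=\frac12$.

(c) The event

$$\big|\sigma\big(W(t')-W(t)\big)+B(t'-t)\big|\le\tfrac18\quad\text{for all }t'\in[t,t+T] \tag{9}$$

has a probability that is bounded below, uniformly in $\sigma\in[1/K,K]$. On this event the potential gains at most $\frac14$ during any interval in which it is positive, for every current bounded by $B$. So a potential that is at most $\frac12$ at time $t$ does not reach $1$. Together with the preceding lower bound this proves (c).

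*Moment bound in (b).* Let $\mathcal E(t)=E[e^{-Y(t)}\mid\tau>t]$, where $Y$ starts at $(s,x)$ with $x\in[-K,1-\frac1K]$. For $t-s\le2$, a narrower tube in (9) bounds $\Pr(\tau>t)$ from below, so $\mathcal E(t)\le C$. For $t-s\ge1$, part (c), the Gaussian formula for exponential moments and Jensen's inequality give

$$\mathcal E(t+1)\le\frac C{p_1}\,E\big[e^{-e^{-\lambda}Y(t)}\,\big|\,\tau>t\big]\le\frac C{p_1}\,\mathcal E(t)^{e^{-\lambda}} .$$

Since $e^{-\lambda}\le e^{-1/K}<1$, the function $\mathcal E$ is bounded. The existence of $L'$ now follows from Markov's inequality.

(d) By (b) there is $L_0>0$ with $\eta_{j,t}([-L_0,\frac12])\ge c$ for every regular neuron $j$. Call $j$ *good* if $V_j(t)\in[-L_0,\frac12]$ and its noise satisfies (9). Given $\mathcal S_t$, these events are independent by (a), and their probabilities are bounded below. A good neuron is silent during $[t,t+T]$, whatever the other neurons do. The groups are disjoint and have at most $K$ members, so the first claim follows from Hoeffding's inequality.

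For the second claim we change the meaning of "good" for the probe. We require (9) only up to the beginning of the prescribed interval. At that time the probe is not refractory, and its potential is at least $-L_0-2BT-1$. We further require that $\sigma_iW_i$ increases over the interval by at least $L_0+2BT+2+(K+B)\beta$. This forces a spike in the interval, and its probability is bounded below. The same argument applies. $\square$

**Proof of Lemma 4.7:** For a dyadic bin in $(t_0,0]$ whose closure does not contain $t_0$, the probability that $\tau$ lies in the bin is a function of $x$ that belongs to $C_0$. Let $\omega$ be a finite signed measure on $(-\infty,1)$ that annihilates all these functions. Then the $\omega$-mixture of the laws of $\tau$ vanishes on $(t_0,0]$. By (3),

$$\omega P^J_{t_0,0}=\omega\,\Gamma^J_{t_0,0}.$$

The left side vanishes on $(1,\infty)$. The right side is the convolution of a Gaussian with an affine image of $\omega$, so it has a real analytic density. This density is therefore zero, and taking Fourier transforms gives $\omega=0$.

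By the Hahn–Banach theorem the functions above span a dense subspace of $C_0$. Choose $\Phi$ with error at most $\epsilon/2$. The claim for nearby $\lambda,\sigma,J$ then follows by continuity. $\square$
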